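# Ideal Noise Correction Is a Critical Point: Sharp Memorization Times and a Capacity Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward correction is statistically consistent when it uses the true noise transition matrix $T$. Yet networks trained with this oracle matrix still memorize their noisy labels. We prove that the true matrix lies exactly at a phase transition of the training dynamics. We study gradient flow on interpolating kernel models in which shared structure is learned $\kappa$ times faster than individual labels, and ask how long the clean predictions of the early peak survive. Without correction they survive for time $O(1)$, and with the oracle matrix for time $\Theta(\log\kappa)$. Every smooth, bounded, strongly proper correction loses its confidence on this logarithmic scale. In contrast, any fixed amount of over-correction gives time $e^{\Omega(\kappa)}$. These results allow any number of classes and noise that varies between groups of inputs. For two classes we find the exact asymptotics. The oracle time is $(\frac12+o(1))\log\kappa$, whatever the noise level. The exponent of a smoothed matrix is proportional to its Kullback–Leibler divergence from the truth, and the best exponent is given by the Shannon capacity of the noise channel. The separation persists for continuous input distributions with instance-dependent noise.

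## 1. Introduction

In learning with noisy labels, the transition matrix $T$ promises a principled remedy. If $T$ is known, Forward Correction (FC) has the clean posterior as its population minimizer [2]. Much effort has therefore gone into estimating $T$.

Feng et al. [1] tested whether this effort addresses the real obstacle. They gave FC the true matrix and found that accuracy rises to an early peak and then falls to that of uncorrected training. They attribute the fall to the empirical minimizer of the corrected loss and to the information that noise removes from the labels.

Those two explanations leave a puzzle. Under symmetric noise, FC has the same empirical minimizer for every assumed noise rate below chance level. The information in the labels does not depend on the assumed rate either. Nevertheless, Lv et al. [4] found that a deliberately smoothed matrix performs much better than the true one. A diagnosis should explain why the correct matrix fails where an incorrect one succeeds.

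We give such a diagnosis. Near the clean prediction, correctly labeled samples push the model towards higher confidence and mislabeled samples push it back. Recovering the posterior forces these two pushes to cancel to first order. The shared features are then left with no first-order force against memorization. Over-correction leaves a surplus, and the surplus takes exponentially long to exhaust.

Our analysis gives three results.

1. A **macroscopic analysis** shows that the memorization time is bounded, logarithmic or exponential, according to whether the noise is under-corrected, exactly corrected or over-corrected (Theorem 4.2).
2. A **microscopic analysis** determines the exact oracle time and the exact exponent for two classes (Theorem 4.3).
3. A **fundamental analysis** identifies the exponent with a KL divergence and its optimum with channel capacity (Theorem 4.4).

Theorem 4.5 then removes the assumption that the inputs form finitely many groups.

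## 2. Related Work

**Noise Transition Matrix.** Backward and forward correction and their consistency go back to [3, 2]. Lv et al. [4] observed overfitting with the true matrix and proposed Matrix Smoothing, which they motivated through the soft targets in the FC gradient. The idea of smoothing is theirs. Feng et al. [1] analyze the population and empirical minimizers of FC and discuss gradient saturation. Neither work bounds the time at which memorization occurs.

**Robust Loss Functions.** Symmetric and asymmetric losses preserve risk minimizers under noise [5, 6]. Patel and Sastry [7] show experimentally that symmetric losses resist memorization, and explain this through the population risk. Olmin and Lindsten [8] point out that robust losses are not calibrated and can still overfit. Our positive-slope condition is a local form of these population conditions. We determine how much training time it buys when the model can fit every label.

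**Dynamics of Memorization.** Li et al. [9] prove that early stopping is robust on clustered data under the square loss. We borrow their picture of a kernel with fast and slow directions. Liu et al. [10] prove early learning and eventual memorization for cross-entropy in a linear model. Boncoraglio and Zdeborová [11] compute square-loss learning curves for kernels equivalent to a shared part plus a multiple of the identity, a form that arises in high dimension [12]. These works treat uncorrected convex losses. One of our proofs adapts the comparison with the maximum-margin path from [13]. As in [14], we start the analysis after the classes have been separated. To our knowledge, the transition at the true matrix and the memorization times below are new.

## 3. Problem Setting and Preliminaries

### 3.1 Problem Formulation

There are $n$ training inputs. Input $x_i$ determines a clean label $y_i\in[K]$ and carries an observed annotation $j_i\in[J]$. The transition matrix $T(x)$ is a $K\times J$ row-stochastic matrix of rank $K$ with positive entries. Ordinary label noise has $J=K$. Larger $J$ covers several noisy labels per input.

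### 3.2 Risk Correction

A loss $\ell(p,j)$ scores a predicted distribution $p$ against an annotation $j$. **No Correction (NC)** is $-\log p_j$, with $J=K$. **Forward Correction** with a positive matrix $S$, not necessarily stochastic, is
$$\ell(p,j)=-\log\,(S^\top p)_j .$$
The *oracle* is the choice $S=T$.

We call a loss *smooth* if it is $C^3$ on a neighborhood of the closed simplex. Such a loss is bounded. Following the terminology of [15], it is a *strongly proper correction* if, for some $c>0$ and all distributions $\eta,p$,
$$\sum_j (T^\top\eta)_j\,[\ell(p,j)-\ell(\eta,j)]\ \ge\ c\,\|p-\eta\|^2. \tag{1}$$
Oracle FC is smooth, and it satisfies (1) by Pinsker's inequality. The forward- and backward-corrected Brier losses are further examples.

### 3.3 Training Dynamics

Let $p_i$ be the prediction on $x_i$. We use the relative logits
$$f_i=\big(\log(p_{ik}/p_{iy_i})\big)_{k\ne y_i},$$
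and write $g_i=\nabla_{f_i}\ell(p_i,j_i)$.

Until Section 4.5, the inputs form $M$ groups. Group $a$ has a fraction $w_a$ of the samples, a clean label $y_a$, its own transition matrix and its own correction. The logits split into a shared part and an individual part:
$$f_i=s_{a(i)}+\xi_i,\qquad \dot s=-\kappa H(t)\,G,\qquad \dot\xi=-Rg,\qquad G_a=\frac1n\sum_{i\in a}g_i . \tag{2}$$
This is gradient flow on the summed loss for a model whose tangent kernel has blocks $\frac{\kappa}{n}H_{a(i)a(i')}+R_{ii'}$. Individual logits move at unit speed, and shared logits move $\kappa$ times faster.

**Assumption 3.1 (Two Time Scales).** For a constant $A$:

- $H(t)$ is symmetric and continuous in $t$, with $A^{-1}I\preceq H(t)\preceq AI$.
- $R$ is symmetric, with $R\succeq A^{-1}I$ and $\|R\|_{\infty\to\infty}\le A$.
- Each $w_a\ge 1/A$, and the annotation frequencies in group $a$ are within $A\kappa^{-1/2}$ of row $y_a$ of its transition matrix.

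Since $R\succ0$, the model can fit every labeling. For independent noise and $n\ge\kappa$, the frequency condition holds with probability at least $1-2MJe^{-2A}$.

One example is a linear classifier on $x_i=\mu_{a(i)}+z_i$, where $z_i\sim N(0,I_d/d)$ and $d\gg n^2\log n$. The means should be well conditioned, with squared norm $\kappa/n\le1$. For two classes and one logit, this example has $\|R-I\|_{\infty\to\infty}\to0$ in probability.

**Assumption 3.2 (Start at the Early Peak).** We have $\|\xi(0)\|_\infty\le A\kappa^{-1/2}$. The vector $s(0)$ lies in a fixed compact subset of $\{s:\sum_{a,k}e^{s_{ak}}\le p_0\}$, where $p_0$ is a sufficiently small constant.

Suppose that $H$ is constant and that the shared flow alone learns the clean labels from some initialization. By continuous dependence, (2) started there with $\xi=0$ reaches such a state in time $O(1/\kappa)$.

### 3.4 Evaluation Metrics

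As in the full-support analysis of [1], we compare the predictions on the training inputs with their *clean* labels.

- **Clean error:** $\mathrm{Err}(t)$ is the fraction of samples with $\max_k f_{ik}(t)\ge0$.
- **Soft error:** $\mathrm{Soft}(t)=\frac1n\sum_i(1-p_{iy_i}(t))$.
- **Memorization time:** $\tau=\inf\{t:\mathrm{Err}(t)>0\}$.

All statements hold for sufficiently large $\kappa$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $\kappa$. We write $\asymp$ for equality up to such constants.

## 4. Theoretical Analysis of Noise Correction

### 4.1 Theoretical Framework

**Definition 4.1 (Slope of a Correction).** For a group with clean label $y$ and a class $k\ne y$, let
$$b_{jk}=\frac{d}{du}\,\ell\big((1-u)\mathbf e_y+u\mathbf e_k,\ j\big)\Big|_{u=0},\qquad \Delta_k=\sum_jT_{yj}\,b_{jk}.$$
A smooth loss *over-corrects* if all slopes $\Delta_k$ are positive in all groups. It *under-corrects* if they are all negative.

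**Interpretation.** The slope is the first-order cost, in noisy risk, of moving probability from the clean class to class $k$. For FC,
$$b_{jk}=1-\frac{S_{kj}}{S_{yj}},\qquad \Delta_k=1-\sum_jT_{yj}\frac{S_{kj}}{S_{yj}} .$$
The oracle has $\Delta_k=0$. For $0<\beta<1$, the *tempered matrix* $S_{kj}=T_{kj}^{\beta}$ has
$$\Delta_k=1-\sum_jT_{yj}^{1-\beta}T_{kj}^{\beta}>0$$
by Hölder's inequality. So tempering over-corrects for every $T$. When the rows of $T$ are permutations of each other, it gives the loss of Matrix Smoothing [4] up to an additive constant.

### 4.2 Macroscopic Analysis: Three Regimes

**Theorem 4.2 (The Oracle Is Critical).** *Let Assumptions 3.1 and 3.2 hold.*

*(a) **Under-correction.** For NC, and for every under-correcting FC, $\tau=O(1)$.*

*(b) **Exact correction.** For every smooth strongly proper correction,*
$$\tau\ge c\log\kappa,\qquad\text{and}\qquad \mathrm{Soft}(t)\ge c\quad\text{for all }t\ge C\log\kappa .$$
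*For oracle FC, moreover, the set $\{t\ge0:\mathrm{Err}(t)\le c\}$ has Lebesgue measure at most $C\log\kappa$. In particular $\tau=\Theta(\log\kappa)$. These constants do not depend on $s(0)$.*

*(c) **Over-correction.** For every smooth over-correcting loss, $\tau\ge e^{c\kappa}$, and $\mathrm{Soft}(t)\le C/(1+\kappa t)$ for $t\le e^{c\kappa}$.*

The proof is in Appendix A.

**Why the Oracle Fails.** The following is the intuition behind the proof. Let $P$ be the size of the wrong-class probabilities. Individual logits move at speed $P$. With a positive slope, the shared logits move at speed $\kappa P$. Then $P\approx1/(\kappa t)$, and the individual logits travel only $(\log t)/\kappa$. With zero slope, the shared speed drops to $\kappa P^2$, and $P$ stalls at $\kappa^{-1/2}$. Memorization then makes the effective slope negative, which raises $P$ and speeds up memorization. This feedback grows from $\kappa^{-1/2}$ to order one in logarithmic time.

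**Boundedness Is Needed.** Part (b) does not extend to the backward-corrected logarithmic loss, which is unbounded below. Take two classes, one group, $H=1$, $R=I$, $\xi(0)=0$ and exact symmetric noise of rate $\rho<\frac12$. A mislabeled sample with wrong-class probability $p$ then has $\dot f\le-\kappa\rho p+\frac{1-\rho}{1-2\rho}$, so $p$ never reaches $\frac12$.

### 4.3 Microscopic Analysis: Exact Memorization Times

Let $K=2$ and drop the index $k$. Consider an over-corrected group in which some $b_j<0$. This last condition is automatic when $S$ is stochastic. Define
$$\Lambda_a(u)=\sum_jT_{y_aj}\log(1+ub_j),\qquad I_a=\max_{u\ge0}\Lambda_a(u)\in(0,\infty), \tag{3}$$
where $u$ ranges over values that keep every $1+ub_j$ positive. For constant $H$, let
$$\alpha=\arg\max_{\alpha\ge0}\Big(\sum_a\alpha_a-\tfrac12\alpha^\top H\alpha\Big).$$
These are the dual weights of the hard-margin classifier of the clean groups.

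**Theorem 4.3 (Exact Asymptotics).** *Let Assumptions 3.1 and 3.2 hold with $K=2$, and let $\|R-I\|_{\infty\to\infty}\to0$ as $\kappa\to\infty$.*

*(a) For oracle FC,*
$$\tau=\big(\tfrac12+o(1)\big)\log\kappa .$$

*(b) Suppose that $H$ and the $w_a$ are fixed. For over-correcting FC with some $b_j<0$ in each group,*
$$\lim_{\kappa\to\infty}\frac{\log\tau}{\kappa}=\min_{a:\,\alpha_a>0}\frac{w_aI_a}{\alpha_a}.$$

The proof is in Appendix B.

**A Universal Oracle Time.** The leading term in (a) depends neither on the noise rates nor on the geometry of the groups. Additional annotations do not change it.

**A Budget for Each Group.** In (b), the shared logits follow the maximum-margin path of the *clean* labels. By time $t$, this path requires group $a$ to have supplied a total push of about $\alpha_a\log t$. The group can supply at most about $\kappa w_aI_a$. Memorization occurs when the first group exhausts this budget.

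### 4.4 Fundamental Analysis: The Capacity Law

Now let all groups share one $2\times J$ matrix $T$, with rows $T_1,T_2$, and one matrix $S$. Then $I_a$ depends only on the class, and we write $I_1(S),I_2(S)$. Let $\mathrm{Cap}(T)$ be the Shannon capacity of the channel $T$, in nats.

**Theorem 4.4 (Divergence and Capacity).**

*(a) If $T_1,S_1,S_2,T_2$ are distinct and lie in this order on a line segment, then $S$ over-corrects and*
$$I_y(S)=\mathrm{KL}(T_y\,\|\,S_y),\qquad y=1,2 .$$

*(b) Over all positive matrices $S$ that over-correct both classes,*
$$\sup_S\ \min\{I_1(S),I_2(S)\}=\mathrm{Cap}(T).$$

*Consequently, if $\min\{w_a/\alpha_a:y_a=y\}$ has the same value $\mu$ for both classes, the supremum of the exponent in Theorem 4.3(b) is $\mu\,\mathrm{Cap}(T)$.*

The proof is in Appendix C. The duality between (3) and KL projections is standard; see, for example, [16].

**The Symmetric Case.** Take two equal groups with $H=I$, true flip rate $\rho$ and assumed flip rate $\hat\rho<\frac12$. The slope is $(1-2\hat\rho)(\hat\rho-\rho)/(\hat\rho(1-\hat\rho))$, and the theorems give:

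| Assumed rate | Memorization time $\tau$ |
|---|---|
| $\hat\rho<\rho$ | $O(1)$ |
| $\hat\rho=\rho$ | $(\frac12+o(1))\log\kappa$ |
| $\hat\rho>\rho$ | $\exp\big(\frac\kappa2\,\mathrm{KL}(\rho\Vert\hat\rho)+o(\kappa)\big)$ |

The protection is measured by how wrong the assumed channel is. Its price is calibration. The population minimizer keeps the correct decision boundary, but it reports certainty whenever the noisy posterior exceeds $1-\hat\rho$.

### 4.5 Beyond Finitely Many Groups

Let $K=J=2$. Let $\psi_i$ be feature vectors in the unit ball of a Hilbert space, signed by the clean labels. Assume that $\langle\theta^*,\psi_i\rangle\le-\gamma$ for all $i$, for a unit vector $\theta^*$ and a fixed margin $\gamma>0$. The flow is
$$f_i=\langle\theta,\psi_i\rangle+\xi_i,\qquad \dot\theta=-\kappa G,\qquad \dot\xi_i=-g_i,\qquad G=\frac1n\sum_ig_i\psi_i . \tag{4}$$
It starts from $\theta=L\theta^*$ and $\xi=0$, where $L$ is a sufficiently large constant. Labels are flipped independently. The off-diagonal entries of $T(x_i)$ lie in $[1/A,\frac12-1/A]$ and are otherwise arbitrary.

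Call the features *$m$-regular* if, for every dyadic $r\in[1/\kappa,1]$, they can be partitioned into cells of diameter at most $r$ with at least $r^mn/A$ points each. For $n\ge\kappa^{m+1}$, this holds with high probability when they are sampled from a distribution that gives mass $\Omega(r^m)$ to every $r$-ball centered in its support.

**Theorem 4.5 (General Features).** *For the flow (4), each of the following holds with probability tending to one as $\kappa\to\infty$.*

*(a) If $n\ge\kappa^4$, oracle FC has $\tau\le C\log\kappa$. No regularity is needed.*

*(b) If the features are $m$-regular and $n\ge\kappa^{m+1}$, tempered FC with any fixed $\beta\in(0,1)$ has $\tau\ge\exp(c\,\kappa^{1/(m+1)})$.*

The proof is in Appendix D.

## 5. Relation to Reported Experiments

We ran no new experiments, but the results agree qualitatively with published ones. The oracle's early peak and subsequent fall in [1] match Theorem 4.2(b). On CIFAR-10 with 40% symmetric noise and known $T$, Lv et al. [4] report that smoothing raises accuracy from 75.93% to 87.60%, in the direction of Theorem 4.2(c).

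These comparisons have limits. Our theorems concern gradient flow with a fixed individual kernel, deterministic clean labels and a start at the early peak. They describe memorization of the training labels. Its effect on new inputs depends on the model and can be benign [11].

## 6. Conclusion

In the models studied here, the true transition matrix separates immediate memorization from exponentially delayed memorization, and itself gains only a logarithmic factor. The cause is the first-order cancellation that posterior recovery requires. An estimate of $T$ is therefore most useful as the point beyond which to smooth. For two classes, channel capacity gives the limit of what smoothing can achieve. Exact exponents for more classes, and individual kernels that change during training, remain open.

---

## Appendix A. Proof of Theorem 4.2

### A.1 Notation and Basic Estimates

We measure the loss relative to that of the clean predictions:
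$$\bar\ell_i=\ell(p_i,j_i)-\ell(\mathbf e_{y_i},j_i),\qquad E=\frac1n\sum_i\bar\ell_i,\qquad W=-E .$$
For a smooth loss, $E$ is bounded. Put
$$\omega_{ak}=e^{s_{ak}},\qquad P=\sum_{a,k}\omega_{ak},\qquad X=\|\xi\|_\infty,\qquad Z(t)=\kappa^{-1/2}+\sup_{t'\le t}X(t'),$$
$$D=\sum_{a,k}G_{ak},\qquad N=\tfrac1n\,g^\top Rg .$$
By (2),
$$-\dot E=\kappa\,G^\top HG+N\ \ge\ c\kappa D^2+N. \tag{5}$$

Let $\mathcal U_\varepsilon=\{P\le\varepsilon,\ X\le\varepsilon\}$, where $\varepsilon\le\varepsilon_0$ and $\varepsilon_0$ is a small constant. Every sample is classified correctly in $\mathcal U_\varepsilon$. Unless indicated, constants do not depend on $\varepsilon$.

Write $\bar\ell_i=\phi_{j_i}(e^{f_i})$ as a function of the odds, so that $\phi_j(0)=0$ and $\partial_k\phi_j(0)=b_{jk}$. The group index is suppressed on $\phi$, $b$ and $T$. Define
$$\delta_{ak}=\frac1n\sum_{i\in a}b_{j_ik}e^{\xi_{ik}}=w_a\Delta_{ak}+O(Z),\qquad Q=\sum_aw_a\sum_jT_{y_aj}\,\nabla^2\phi_j(0)[\omega_a,\omega_a].$$
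Taylor expansion gives, in $\mathcal U_\varepsilon$,
$$g_{ik}=\omega_{ak}e^{\xi_{ik}}\big(b_{j_ik}+O(P)\big), \tag{6}$$
$$E=\delta\cdot\omega+\tfrac12Q+O(\varepsilon P^2),\qquad D=\delta\cdot\omega+Q+O(\varepsilon P^2). \tag{7}$$
From (2) and (6) we also have
$$|\dot P|\le C\kappa\|G\|P,\qquad \|\dot\xi\|_\infty\le CP. \tag{8}$$

**Lemma A.1.** *For FC, every correctly classified sample satisfies $\|g_i\|\ge c|\bar\ell_i|$. Hence $E(t)\le C/t$ for $0<t\le\tau$. If $E(t)<0$, then $\tau\le t+C/|E(t)|$.*

*Proof.* The coordinates of $g_i$ are $p_{ik}-S_{kj_i}p_{ik}/(S^\top p_i)_{j_i}$ for $k\ne y_i$. Their sum is $p_{iy_i}(e^{\bar\ell_i}-1)$. A correctly classified sample has $p_{iy_i}\ge1/K$, and $\bar\ell_i$ is bounded. This gives the first claim. Before $\tau$, (5) now yields $\dot E\le-cE^2$. Integrating this inequality gives the other two claims. ∎

**Lemma A.2.** *A smooth strongly proper correction has all slopes zero and $Q\asymp P^2$. For each group and each $k$, some $b_{jk}$ is nonzero. Consequently $N\asymp P^2$ in $\mathcal U_\varepsilon$.*

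*Proof.* For interior $\eta$, the left side of (1) is stationary at $p=\eta$. Letting $\eta\to\mathbf e_y$ gives $\Delta_k=0$. Taking $\eta=\mathbf e_y$ in (1) then gives $Q\ge cP^2$.

Next let $\eta_u=(1-u)\mathbf e_y+u\mathbf e_k$. Adding (1) for the pairs $(\eta,p)=(\mathbf e_y,\eta_u)$ and $(\eta_u,\mathbf e_y)$ gives
$$u\sum_j(T_{yj}-T_{kj})\,[\ell(\eta_u,j)-\ell(\mathbf e_y,j)]\ge cu^2 .$$
So some $b_{jk}\ne0$. A constant fraction of all samples lie in this group and carry annotation $j$. Applying (6) to the largest $\omega_{ak}$ gives $N\ge cP^2$. The upper bounds are immediate. ∎

### A.2 Proof of Theorem 4.2(a)

For under-correcting FC and small $p_0$, (7) gives $E(0)\le-cP(0)$. Lemma A.1 then gives $\tau=O(1)$.

For NC, a mislabeled sample that is classified correctly has $p_{ij_i}\le\frac12$, so $\|g_i\|\ge\frac12$. The mean loss therefore decreases at rate at least $c$ before $\tau$. It is nonnegative and initially $O(1)$. ∎

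### A.3 Proof of Theorem 4.2(b)

By Lemma A.2, (6) and (7), the following hold in $\mathcal U_{\varepsilon_0}$:
$$E\le D\le E+CP^2,\qquad P\le C\big(\sqrt{E_+}+Z\big),\qquad \|G\|\le CP(P+Z). \tag{9}$$
The middle bound follows from $E\ge cP^2-CZP$. By (8), the last bound implies
$$\tfrac{d}{dt}(1/P)\le C\kappa(P+Z). \tag{10}$$

**Step 1: The flow stays near the clean predictions for time $c\log\kappa$.** While $E>0$, (5) and (9) give $\dot E\le-c\kappa E^2$. So $E\le C/(\kappa t)$. Also $E\le E(0)\le C(p_0^2+\kappa^{-1})$. Thus $\dot Z\le C(\kappa t)^{-1/2}+CZ$. As long as the flow remains in $\mathcal U_{\varepsilon_0}$, we obtain
$$Z\le C\kappa^{-1/2}e^{Ct},\qquad P\le C\min\{p_0,(\kappa t)^{-1/2}\}+CZ. \tag{11}$$
For small $p_0$, the flow therefore remains there for time $c\log\kappa$. This proves the lower bound on $\tau$.

Integrating (10) over $[0,1]$ gives $1/P(1)\le C\sqrt\kappa$. Let $t_\varepsilon$ be the first time after $1$ at which $\max\{P,X\}=\varepsilon$. By (11), $t_\varepsilon\to\infty$.

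**Step 2: The energy becomes negative in bounded time.** Define
$$v=\big(\tfrac1n\,\xi^\top R^{-1}\xi\big)^{1/2},\qquad B(t)=\int_1^tP .$$
We have $v\dot v=-\frac1n\,\xi\cdot g$. Use (6), the expansion $\xi e^\xi=e^\xi-1+O(\xi^2)$, and $\frac1n\sum_{i\in a}b_{j_ik}=O(\kappa^{-1/2})$. They give
$$v\dot v=-\delta\cdot\omega+O\big(\kappa^{-1/2}P+PX^2+P^2X\big). \tag{12}$$

Next, $\xi(t)-\xi(1)=-R\int_1^tg$. Choose $(a,k)$ to maximize $\int_1^t\omega_{ak}$, and choose $j$ with $b_{jk}\ne0$. For the samples of group $a$ with annotation $j$, the coordinate $g_{ik}$ has constant sign by (6). Hence $|\int_1^tg_{ik}|\ge cB$ for these samples. It follows that $cB\le v(t)+v(1)$. Since $v(1)\le C\kappa^{-1/2}$, on $[1,t_\varepsilon]$ we have
$$B\le C(v+\kappa^{-1/2}),\qquad Z\le C(B+\kappa^{-1/2}). \tag{13}$$

Fix a constant $t_*>1$, and suppose that $E(t_*)\ge-1/(\kappa t_*)$. In this paragraph and the next, constants do not depend on $t_*$. For large $\kappa$, (11) gives $X^2\le\kappa^{-1/2}$ on $[1,t_*]$. By (5), $\int_1^{t_*}P^2\le C/\kappa$. By (7) and the monotonicity of $E$, we have $-\delta\cdot\omega\le1/(\kappa t_*)+CP^2$. Integrating (12) yields
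$$v(t_*)^2\le C/\kappa+C\kappa^{-1/2}B(t_*).$$

With (13), this forces $B(t_*)\le C\kappa^{-1/2}$ and $Z(t_*)\le C\kappa^{-1/2}$. Now (10) gives $1/P(t)\le C\sqrt\kappa\,t$ on $[1,t_*]$. Therefore $B(t_*)\ge c\kappa^{-1/2}\log t_*$, which is a contradiction when $t_*$ is large enough.

Fix such a $t_*$. Then $W\ge c/\kappa$ for all $t\ge t_*$.

**Step 3: Exponential escape.** By (9), $W\le|D|+CP^2$. So on $[t_*,t_\varepsilon]$, (5) gives
$$\dot W\ge c\min\{\kappa W^2,W\}\ge cW. \tag{14}$$
Since $W$ is bounded, $t_\varepsilon\le C\log\kappa$.

By (5) and (14), $P\le C\dot W^{1/2}\le C\dot W/\sqrt W$. Integrating, and using (11) and (13), gives $Z\le C\sqrt W$. Also $P\le CZ$ by (9). Hence
$$W(t_\varepsilon)\ge c\varepsilon^2. \tag{15}$$

**Step 4: No recovery.** For all $t\ge t_\varepsilon$ we have $E\le-c\varepsilon^2$. Since $|\bar\ell_i|\le C(1-p_{iy_i})$, this implies $\mathrm{Soft}(t)\ge c\varepsilon^2$.

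Now consider FC, and a time $t\ge t_\varepsilon$ at which $\mathrm{Err}(t)\le c'\varepsilon^2$, with $c'$ small. The correctly classified samples then contribute at most $-c\varepsilon^2/2$ to $E$. Lemma A.1 and (5) give $-\dot E\ge c\varepsilon^4$. Since $E$ is bounded, these times have total measure at most $C\varepsilon^{-4}$. Taking $\varepsilon=\varepsilon_0$ completes the proof. ∎

For FC, the argument also shows that
$$t_\varepsilon\le\tau\le t_\varepsilon+C\varepsilon^{-4}. \tag{16}$$

### A.4 Proof of Theorem 4.2(c)

In $\mathcal U_{\varepsilon_0}$, every $\delta_{ak}\ge c$. So $E\asymp D\asymp P$ by (7), and $\dot E\le-c\kappa E^2$ by (5). With (8), this gives
$$P\le\frac{C}{1/p_0+\kappa t},\qquad X\le A\kappa^{-1/2}+\frac C\kappa\log(1+\kappa t). \tag{17}$$
For small $p_0$, the flow cannot leave $\mathcal U_{\varepsilon_0}$ before time $e^{c\kappa}$. In that region $\mathrm{Soft}\le CP$. ∎

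## Appendix B. Proof of Theorem 4.3

### B.1 Proof of Theorem 4.3(a)

For two classes,
$$\phi_j(\omega)=-\log\Big(1-\frac{b_j\omega}{1+\omega}\Big),\qquad \phi_j''(0)=b_j^2-2b_j .$$
The slopes vanish, so $Q=\sum_aw_a\omega_a^2\sum_jT_{y_aj}b_j^2$. By (6) and $R=I+o(1)$, we have in $\mathcal U_\varepsilon$
$$N=(1+O(\varepsilon))\,Q. \tag{18}$$

**Upper bound.** By (7) and (18), $N\ge(2-C\varepsilon)(W+D)$. Therefore
$$\dot W\ge c\kappa D^2-2|D|+(2-C\varepsilon)W\ge(2-C\varepsilon)W-C/\kappa .$$
By (14), $W$ exceeds $1/(\varepsilon\kappa)$ after a time that depends on $\varepsilon$ but not on $\kappa$. From then until $t_\varepsilon$, we have $\dot W\ge(2-C\varepsilon)W$. Hence
$$t_\varepsilon\le(\tfrac12+C\varepsilon)\log\kappa+C_\varepsilon .$$

**Lower bound.** We work on $[1,t_\varepsilon]$. Cauchy–Schwarz gives $|\dot v|\le\sqrt N$. By (13), $X^2\le C\varepsilon(v+\kappa^{-1/2})$. Combining these bounds with (7), (12) and (18),
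$$W\le(1+C\varepsilon)(v+C\kappa^{-1/2})\sqrt N-\tfrac12(1-C\varepsilon)N\le\tfrac12(1+C'\varepsilon)(v+C\kappa^{-1/2})^2 .$$

Put $U=v+C_1\kappa^{-1/2}$ and $Y(t)=\kappa^{-1}+\int_1^t\dot v^2$. By (5), $Y\le\kappa^{-1}+E(1)+W$. For a large constant $C_1$, it follows that $Y\le\frac12(1+C\varepsilon)U^2$. Thus
$$\frac{\dot U}U\le\Big(\frac{(1+C\varepsilon)\,\dot Y}{2Y}\Big)^{1/2}.$$

Let $\lambda=\log(\sqrt\kappa\,U(t_\varepsilon))$, so that $\log(\kappa Y(t_\varepsilon))\le2\lambda$. Integrating and applying Cauchy–Schwarz gives
$$\lambda-C\le\sqrt{(1+C\varepsilon)\,t_\varepsilon\,\lambda}.$$
By (11) and (13), $U(t_\varepsilon)\ge c\varepsilon$. So $\lambda\ge\frac12\log\kappa-C_\varepsilon$, and
$$t_\varepsilon\ge(\tfrac12-C\varepsilon)\log\kappa-C_\varepsilon .$$
Apply (16) and let $\varepsilon\to0$. ∎

### B.2 Proof of Theorem 4.3(b)

Write $I^*$ for the claimed limit. The function $\Lambda_a$ is strictly concave, with $\Lambda_a(0)=0$ and $\Lambda_a'(0)=\Delta_a>0$. It tends to $-\infty$ at the right end of its domain. Let $u_a^*$ be its maximizer.

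If $\alpha_a>0$, fix $\bar u_a>u_a^*$ inside the domain. If $\alpha_a=0$, put $\bar u_a=u_a^*/2$.

Let $t_0=\kappa^3$. By (2), (8) and (17),
$$P(t_0)\asymp\frac1{\kappa t_0},\qquad X(t_0)=o(1),\qquad \|s(t_0)\|\le C\log\kappa .$$
Define $u_a(t)=\int_{t_0}^t\omega_a$. Let $t_1$ be the first time after $t_0$ at which either $tP=\kappa^2$ or some $u_a=\bar u_a$. On $[t_0,t_1]$ we have $P\le1/\kappa$ and $\int P\le C$. All $o(\cdot)$ terms below are uniform on this interval.

**Step 1: Solving for the individual logits.** While $X$ is bounded by a fixed constant, (6) and (8) remain valid, and
$$\tfrac d{dt}e^{-\xi_i}=b_{j_i}\omega_a+o(P).$$
Hence $e^{-\xi_i}=1+b_{j_i}u_a+o(1)$. Since $u_a\le\bar u_a$, a continuity argument shows that $X$ does stay bounded. In particular, $t_1\le\tau$. Substituting into the expansions of $g_i$ and $\bar\ell_i$ gives
$$G_a=\omega_a\big(w_a\Lambda_a'(u_a)+o(1)\big),\qquad E=D+o(P). \tag{19}$$

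Also $\frac d{dt}(1/P)\le C\kappa$, so $P\ge c/(\kappa t)$. Together with $\int P\le C$, this gives $\log t_1\le C\kappa$.

**Step 2: Tracking the maximum-margin path.** The optimality conditions for $\alpha$ are $H\alpha\ge\mathbf 1$ and $\alpha\cdot(H\alpha-\mathbf 1)=0$. Put
$$z=s+\log(\kappa t)\,\mathbf 1,\qquad \chi=-H^{-1}\big(s+(\log\kappa)\mathbf 1\big)-\alpha\log t .$$
Then
$$\dot\chi=\kappa G-\alpha/t,\qquad H\chi=-z-(H\alpha-\mathbf 1)\log t .$$

If $(H\alpha)_a>1$, then $\alpha_a=0$, so $u_a\le u_a^*/2$ and $G_a\ge0$ by (19). Moreover, $e^{z_a}=\kappa t\omega_a\le\kappa^3$. Therefore
$$\tfrac12\tfrac d{dt}\,\chi^\top H\chi\ \le\ -\kappa G\cdot z+\frac{\alpha\cdot z}t\ \le\ \frac Ct\Big(\sum_ae^{z_a}|z_a|+\log\kappa\Big)\ \le\ C\Big(\frac1t+\kappa P\Big)\log\kappa .$$
The right side integrates to $O(\kappa\log\kappa)$, and $\|\chi(t_0)\|\le C\log\kappa$. So $\chi=o(\kappa)$. Integrating $\dot\chi$ and using (19), we obtain
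$$w_a\Lambda_a(u_a(t))=\alpha_a\frac{\log t}\kappa+o(1). \tag{20}$$

**Step 3: Identifying $t_1$.** No $u_a$ reaches $\bar u_a$. If $\alpha_a=0$, this follows from (20) and $\Lambda_a(\bar u_a)>0$. If $\alpha_a>0$, moving from $u_a^*$ to $\bar u_a$ would decrease the left side of (20) by a constant, while $\alpha_a\log t$ increases. Hence $t_1P(t_1)=\kappa^2$. Equation (20) also gives $\log t_1\le\kappa(I^*+o(1))$.

Suppose that $\log t_1\le\kappa(I^*-\eta)$ along a subsequence, for some $\eta>0$. By (20) and continuity, every $u_a$ then stays a fixed distance below $u_a^*$. So (19) gives $E\asymp D\asymp P$ on $[t_0,t_1]$. Then $\dot E\le-c\kappa E^2$, and $P(t_1)\le C/(\kappa t_1)$. This contradicts $t_1P(t_1)=\kappa^2$. Therefore $\log t_1=\kappa(I^*+o(1))$.

**Step 4: Memorization follows.** Let $h=c_1/(\kappa P(t_1))$, with $c_1$ small. By (8), on $[t_1,t_1+h]$ the quantity $P$ changes by at most a factor of two and $X$ stays bounded. So $N\ge cP(t_1)^2$ there. Lemma A.1 and (5) give
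$$E(t_1+h)\le\frac C{t_1}-cP(t_1)^2h\le\frac{C-c\kappa}{t_1}\le-\frac1{t_1}.$$
Applying Lemma A.1 again gives $t_1\le\tau\le Ct_1$. ∎

## Appendix C. Proof of Theorem 4.4

Write $b^1_j=1-S_{2j}/S_{1j}$ and $b^2_j=1-S_{1j}/S_{2j}$. Let $q$ be a positive probability vector with $q\cdot b^y\le0$. For every admissible $u\ge0$, Jensen's inequality gives
$$\sum_jT_{yj}\log\frac{q_j(1+ub^y_j)}{T_{yj}}\le\log(1+u\,q\cdot b^y)\le0 .$$
Hence
$$I_y(S)\le\mathrm{KL}(T_y\|q). \tag{21}$$

**Part (a).** We have $T_1=S_1+u(S_1-S_2)$ for some $u>0$. For this $u$, we get $1+ub_j^1=T_{1j}/S_{1j}$, so the sum in (3) equals $\mathrm{KL}(T_1\|S_1)>0$. By concavity, its derivative at $u=0$ is positive, so $S$ over-corrects class 1. Since $S_1\cdot b^1=0$, inequality (21) with $q=S_1$ gives the matching upper bound. Class 2 is symmetric.

**Part (b).** The capacity-achieving output distribution $q^*$ lies strictly between $T_1$ and $T_2$. It satisfies
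$$\mathrm{KL}(T_1\|q^*)=\mathrm{KL}(T_2\|q^*)=\mathrm{Cap}(T)$$
by [17, Theorem 4.5.1].

For every positive $S$, we have $b^1_j+b^2_j\le0$. So if both classes are over-corrected, each $b^y$ has a negative entry and (3) applies. Also $q^*\cdot b^y\le0$ for at least one $y$. For that class, (21) gives $I_y(S)\le\mathrm{Cap}(T)$.

Conversely, take $S_y=q^*+\varepsilon(T_y-q^*)$. By part (a), both $I_y(S)$ tend to $\mathrm{Cap}(T)$ as $\varepsilon\to0$. ∎

## Appendix D. Proof of Theorem 4.5

In this appendix, $\sigma$ is the logistic function, $s_i=\langle\theta,\psi_i\rangle$, and $\pi_i=\sigma(f_i)$ is the wrong-class probability. Let $b_i$ be the coefficient of Definition 4.1 for the observed label of sample $i$. The $b_i$ are independent and bounded. We have
$$\bar\ell_i=-\log(1-b_i\pi_i),\qquad g_i=\frac{b_i\pi_i(1-\pi_i)}{1-b_i\pi_i},\qquad -\dot E=\kappa\|G\|^2+\frac1n\sum_ig_i^2 .$$
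The denominators are bounded away from zero. Both $\bar\ell_i$ and $g_i$ equal $b_i\pi_i+O(\pi_i^2)$. By Cauchy–Schwarz,
$$\Big(\int_t^{t+h}\|\dot\theta\|\Big)^2\le\kappa h\,\big(E(t)-E(t+h)\big). \tag{22}$$

### D.1 Proof of Theorem 4.5(a)

For the oracle, $\mathbb Eb_i=0$ and $|b_i|\ge c$. Here we put $P^2=\frac1n\sum_i\pi_i^2$. We consider only times $t<\min\{\tau,\kappa^{0.1}\}$, and show that they are at most $C\log\kappa$. By (22), $\|\theta\|\le\kappa^{0.6}$ at these times.

**Step 1: Sampling fluctuations.** Let
$$\zeta=\sup_{\|\theta\|\le\kappa^{0.6}}\Big(\Big|\frac1n\sum_ib_i\sigma(s_i)\Big|+\Big\|\frac1n\sum_ib_i\sigma(s_i)\psi_i\Big\|\Big).$$
Symmetrization and the contraction principle [18] give $\mathbb E\zeta\le C\kappa^{0.6}/\sqrt n$. To apply them to the second term, pair it with a unit vector $\theta'$ and write $\sigma(s_i)\langle\theta',\psi_i\rangle$ as a difference of squares of bounded functions. Thus $\zeta\le\kappa^{-1.2}$ with probability tending to one.

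Also $\mathbb E\bar\ell_i(0)\ge c\pi_i(0)^2\ge c$. So $E(0)\ge c$ with probability tending to one.

**Step 2: Memorization has a definite sign.** The gradient $g_i$ has the sign of $b_i$, so $\xi_i$ has the opposite sign. Every term of
$$\Gamma=\frac1n\sum_ib_i\big(\sigma(s_i)-\pi_i\big)$$
is therefore nonnegative. It follows that
$$E=-\Gamma+O(P^2+\zeta),\qquad \langle\theta^*,G\rangle\ge\gamma\Gamma-C(P^2+\zeta).$$
Before $\tau$ we have $\pi_i\le\frac12$, so $|g_i|\asymp\pi_i$. Altogether,
$$E\le C(P^2+\zeta),\qquad W\le C(\|G\|+P^2+\zeta),\qquad \dot W\ge\kappa\|G\|^2+cP^2. \tag{23}$$

**Step 3: The energy crosses zero.** By (23), $\dot E\le-c(E-C\zeta)$. So $E$ reaches $1/\kappa$ at a time $t_2\le C\log\kappa$. Moreover,
$$P(t_2)^2\ge c/\kappa,\qquad E(t_2+h)\le e^{-ch}/\kappa+C\zeta .$$

Since $|g_i|\le Ce^{f_i}$, we have $\frac d{dt}e^{-f_i}\le\|\dot\theta\|e^{-f_i}+C$. As long as $E\ge-1/\kappa$, Grönwall's inequality, (22) and $e^{-f_i(t_2)}\ge1$ give
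$$e^{-f_i(t_2+h)}\le e^{\sqrt{2h}}(1+Ch)\,e^{-f_i(t_2)} .$$
Hence $P(t_2+h)^2\ge c\,e^{-2\sqrt{2h}}(1+h)^{-2}/\kappa$.

Now integrate the last inequality of (23) over $[t_2+h,t_2+h+1]$. Either $E(t_2+h+1)\le-1/\kappa$, or
$$\kappa E(t_2+h+1)\le e^{-ch}-c\,e^{-2\sqrt{2h+2}}(2+h)^{-2}+o(1).$$
For a large constant $h$, both cases give $W(t_2+h+1)\ge c/\kappa$.

**Step 4: Escape.** From then on, $\zeta=o(W)$. So (23) gives $\dot W\ge c\min\{\kappa W^2,W\}\ge cW$. Since $W$ is bounded, this can continue for time at most $C\log\kappa$. ∎

### D.2 Proof of Theorem 4.5(b)

For the tempered matrix, $\mathbb Eb_i\ge c$. Fix the partitions independently of the noisy labels. They have $O(\kappa^m\log\kappa)$ cells in total, each with at least $\kappa/A$ points. By Hoeffding's inequality, with probability tending to one, the average of $b_i$ over every cell is at least $c$.

Fix a small constant $\varepsilon$. Run the flow as long as
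$$\|\xi\|_\infty\le\varepsilon,\qquad \max_ie^{s_i}\le\varepsilon,\qquad \|\theta\|\le\varepsilon\kappa/4. \tag{24}$$
All predictions are correct during this period. The constants below do not depend on $L$.

At each time, use the partition whose scale $r$ is the largest dyadic number at most $\varepsilon/(1+\|\theta\|)$. By (24), $r\ge1/\kappa$. In a cell with representative $i_0$, both $\bar\ell_i$ and $g_i$ equal $e^{s_{i_0}}(b_i+O(\varepsilon))$. The quantity $\langle\theta^*,\psi_i\rangle$ varies by at most $\varepsilon$ in the cell. Summing over the cells gives
$$E\asymp\frac1n\sum_ie^{s_i}\asymp-\langle\theta^*,G\rangle\asymp\|G\|,\qquad \max_ie^{s_i}\le C(1+\|\theta\|)^mE .$$

It follows that $-\dot E\ge c\kappa E^2$ and $-\dot E\ge cE\|\dot\theta\|$. Since $E(0)\le Ce^{-\gamma L}$, for large $L$ we obtain
$$E\le\frac1{1/E(0)+c\kappa t},\qquad 1+\|\theta\|\le1+L+C\log\frac{E(0)}E\le C\log\frac1E .$$
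Thus $\max_ie^{s_i}\le CE\log^m(1/E)$, which is below $\varepsilon/2$ when $L$ is large.

Finally, integrate $|\dot\xi_i|\le Ce^{s_i}$ and $\|\dot\theta\|\le C\kappa E$. The function $x\log^m(1/x)$ is increasing near zero, so
$$\|\xi\|_\infty\le\frac C\kappa\log^{m+1}\Big(\frac1{E(0)}+c\kappa t\Big),\qquad \|\theta\|\le L+C\log(1+\kappa t).$$
Since $E(0)\ge ce^{-L}$, all three inequalities in (24) remain strict for $\log t\le c\,\kappa^{1/(m+1)}$, provided that $c$ is small enough. ∎
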